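# Collusion-Proof Cheap Talk with Private Information Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite cheap talk games with $n$ senders and an uninformed receiver, in which an information filter may give different, correlated signals to different senders. We characterize the outcomes of equilibria in which no coalition of senders can make all its members better off, even by pooling their signals. If the filter may deal real-valued signals over up to $n$ rounds, these are exactly the equilibrium outcomes of filtered games with a *single* sender whose utility is a weighted average of the senders' utilities. The designer is free to choose the weights. For two senders one round suffices, and finite signals give the same outcomes with an arbitrarily small error in the senders' incentives.

In particular, the receiver gets his full-information payoff whenever his utility lies in the convex hull of the senders' utilities. With binary actions, we compute an optimal collusion-proof filter for the receiver or for any sender in polynomial time, and it is finite and uses one round. With $\ell$ actions and independent Gaussian sender utilities, the full-information payoff becomes attainable at about $4\ell\ln\ell$ senders, whatever the number of states, provided that each state has a unique optimal action and each action is optimal in some state.

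## 1 Introduction

A town council must decide whether to approve a road, for which demand is equally likely to be high or low. It can consult a builder, who always wants the road, and a neighbor, who never does. Rejection gives everyone utility $0$, and approval gives the following utilities.

| Demand | Builder | Neighbor | Council |
|---|---|---|---|
| High | $2$ | $-1$ | $1$ |
| Low | $1$ | $-2$ | $-1$ |

Suppose that both advisors see the same signal about demand, garbled in any way we like. Then the council gains nothing from them. Indeed, let $\alpha(x)$ be the equilibrium probability of approval at signal $x$. Let $\beta$ be that probability when the builder speaks as if the signal were $x$ and the neighbor as if it were $x'$. The neighbor's incentives at $x$ give $\alpha(x)\le\beta$, and the builder's incentives at $x'$ give $\beta\le\alpha(x')$. Hence $\alpha$ is constant.

Now give each advisor a uniformly random bit, with the two bits equal exactly when demand is high. The council asks for the bits and approves if they agree. A lone liar can only reverse the decision in both states. This lowers the builder's expected utility from $1$ to $\frac12$, and the neighbor's from $-\frac12$ to $-1$. If the two compare their bits they learn the state, but they cannot both gain, since the sum of their utilities is already maximal. The council thus obtains full information. It does as well as it would with one advisor whose utility is the average of the two.

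We show that this is a general phenomenon, and that it is all that private filters can achieve against collusion. The designer can make a group of senders behave as any weighted average of its members (Theorem 1). Conversely, every collusion-proof equilibrium is outcome-equivalent to an equilibrium with one such weighted sender. The result holds for every finite set of actions and all utilities. It uses real-valued signals and, with three or more senders, a filter that deals its signals over several rounds.

The main difficulty is that hiding the state from each sender does not remove her influence. She can always destroy the information by reporting noise, and the receiver cannot tell who did it. In general there is no fallback action that all senders dislike. Our construction passes the decision to smaller and smaller committees, each with limited power. Linear programming duality identifies which sender to dismiss at each step.

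### 1.1 Related Literature

Our starting point is the model of Arieli, Geffner and Tennenholtz [3], in which all senders see the same filtered signal. For binary actions they compute optimal filters with one sender and receiver-optimal filters with two. For three or more senders they use majority voting, which does not protect against coalitions. They ask about larger action sets and about the best filter for one of several senders. We address both questions for private filters and collusion-proof equilibria, not in their common-signal model. Filters for a single sender are also studied by Ivanov [11] and Lyu and Suen [15].

The closest work on coalitions is [4], which characterizes resilient outcomes with binary actions, a mediator and exogenous information. Our solution concept follows strong and resilient equilibrium [6, 1]. Atakan, Ekmekci and Renou [5] show that cross-checking gives two experts with common interests their commitment payoff.

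The idea of disciplining an agent by encrypting her information is not ours. It appears in Watson [17] and Krähmer [13], where the receiver holds the key. Zhu [18] uses signals that are individually uninformative and jointly revealing to deter unilateral misreports in mechanism design. Here the receiver holds no key and has no commitment power, and the senders can decrypt by colluding.

Collina et al. [8] introduced the condition that a user's utility lies in the convex hull of her advisors' utilities. Their senders commit to their strategies, and their guarantees hold in all equilibria. Our senders have no commitment power, and we construct one equilibrium that withstands all coalitions.

We borrow three techniques. Our secret sharing uses algebraic manipulation detection in the sense of Cramer et al. [9]. Giving a committee a fraction of dictatorship follows Moulin [16]. Moving posteriors toward the prior until a sender is indifferent follows Lipnowski and Ravid [14].

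Section 2 gives the definitions and Section 3 states the results. Sections 4 to 7 contain the proofs, and Section 8 concludes.

## 2 Basic Definitions

### 2.1 Information Aggregation Games

A game $\Gamma=(S,A,\Omega,p,u)$ has senders $S=\{1,\dots,n\}$, a receiver $r$, a set $A$ of $\ell$ actions, and a set $\Omega$ of $k$ states with a full-support prior $p$. Player $t$ gets utility $u_t(\omega,a)$, which we extend bilinearly to beliefs and lotteries. An *outcome* is a joint distribution of the state and the action.

### 2.2 Private Filters

A *private filter* specifies a finite number of rounds, with signal and message spaces that are standard Borel. The game runs as follows.

- **Phase 1:** The state $\omega$ is drawn. The filter draws a profile of first-round signals, one for each sender, from a distribution that depends on $\omega$. It draws the signals of all later rounds from a distribution that depends only on that profile.
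- **Phase 2:** In each round, every sender privately sees her signal for that round and sends a private message to the receiver.
- **Phase 3:** The receiver chooses an action.

The state therefore passes through the filter once, and later rounds only redistribute what the senders jointly know. The filter never sees the messages. The receiver gets no signal and sends no messages. An *ordinary filter*, as in [3], has one round and gives every sender the same signal.

A deviating coalition $D\subseteq S$ may choose its members' messages in each round as a function of all the signals they have seen so far and of joint private randomness. A strategy profile is a *collusion-proof equilibrium* if the receiver best responds and no nonempty coalition has a deviation that strictly increases the ex ante expected utility of each of its members. In particular, it is a Nash equilibrium. We call the outcome of such an equilibrium, under some private filter, a *collusion-proof outcome*.

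### 2.3 Weighted Senders

For $\lambda\in\Delta(S)$, let $u_\lambda=\sum_i\lambda_i u_i$, and let $\Gamma_\lambda$ be the game with a single sender of utility $u_\lambda$.

A *$\lambda$-scheme* consists of labels $Z=\{1,\dots,m\}$, probabilities $q(z)>0$, posteriors $\mu_z\in\Delta(\Omega)$ with $\sum_z q(z)\mu_z=p$, and lotteries $a_z\in\Delta(A)$, such that for all $z,y\in Z$:

- **(O)** $a_z$ is a best response of the receiver to $\mu_z$;
- **(I)** $u_\lambda(\mu_z,a_z)\ge u_\lambda(\mu_z,a_y)$.

Its outcome is $\sum_z q(z)\,\mu_z\otimes a_z$. To *draw the label* is to draw $z$ with probability $q(z)\mu_z(\omega)/p(\omega)$ in state $\omega$.

## 3 Main Results

**Theorem 1.** *For every game $\Gamma$ and every outcome $o$, the following are equivalent.*

- *(a) $o$ is a collusion-proof outcome of $\Gamma$.*
- *(b) For some $\lambda\in\Delta(S)$, $o$ is a Nash equilibrium outcome of $\Gamma_\lambda$ under an ordinary filter.*
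- *(c) For some $\lambda\in\Delta(S)$, $o$ is the outcome of a $\lambda$-scheme.*

*In (a), it suffices to use at most $n$ rounds, with two real numbers per sender in each round.*

**Theorem 2.** *If $\lambda$ has at most two positive coordinates, the outcome of every $\lambda$-scheme is a collusion-proof outcome under a one-round private filter with real-valued signals. In particular, Theorem 1 holds with one round when $n=2$.*

Real-valued signals are used only to make the senders' incentives exact.

**Proposition 1.** *Suppose that utilities lie in $[0,1]$, and let $\varepsilon>0$. The outcomes in Theorems 1 and 2 can be induced exactly with finitely many signals and messages, within the same bounds on the number of rounds. The receiver best responds, and no coalition can increase the utility of each of its members by more than $\varepsilon$.*

An outcome $o$ is *obedient* if $\sum_\omega o(\omega,a)\,(u_r(\omega,a)-u_r(\omega,b))\ge0$ for all $a,b\in A$. These are the outcomes of Bayesian persuasion [12], in which the informed party has full commitment power.

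**Corollary 1.** *Suppose that, for some $\lambda$, $u_\lambda(\omega,a)$ does not depend on $a$. Then the collusion-proof outcomes are exactly the obedient ones, so the best one for any player is found by a linear program of polynomial size. This applies, with one round, to two senders with $u_2=-u_1$.*

*Proof.* Every equilibrium outcome is obedient. Conversely, given an obedient outcome, use the actions that it plays as labels. Then (O) is obedience, and (I) holds with equality. ∎

By comparison, optimizing over the equilibria of a game with one unfiltered sender is NP-hard [7].

Call $\sum_\omega p(\omega)\max_a u_r(\omega,a)$ the receiver's *first best*.

**Corollary 2.**

*(a) Suppose that each state $\omega$ has a unique optimal action $a^*(\omega)$ for the receiver. Some collusion-proof outcome gives him his first best if and only if some $\lambda\in\Delta(S)$ satisfies the linear inequalities*
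$$\sum_{\omega:\,a^*(\omega)=a}p(\omega)\big(u_\lambda(\omega,a)-u_\lambda(\omega,b)\big)\ge0\qquad\text{for all }a,b\in a^*(\Omega).\tag{1}$$

*(b) In any game, if $|u_\lambda-u_r|\le\varepsilon$ pointwise for some $\lambda$ and $\varepsilon\ge0$, then some collusion-proof outcome gives the receiver at least his first best minus $2(\ell-1)\varepsilon$.*

*Proof.* (a) If (1) holds, use $a^*(\omega)$ as the label. Conversely, in a scheme that attains the first best, each $a_z$ is pure and equals $a^*(\omega)$ throughout the support of $\mu_z$. Summing (I) over the labels that lead to $a$, with weights $q(z)$, gives (1).

(b) Partition the states into at most $\ell$ cells, each with an action that is optimal in all its states. Suppose that (I) fails for cells $z$ and $y$. Then playing $a_y$ on cell $z$ costs the receiver at most $2\varepsilon$. Merge the two cells and assign a best response to their union, which can only reduce this cost. After at most $\ell-1$ merges we have a $\lambda$-scheme. ∎

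With binary actions, the whole design problem can be solved with finite signals and one round.

**Theorem 3.** *Let $A=\{0,1\}$ and let the data be rational. Any given linear function of the outcome, such as the utility of the receiver or of one sender, can be maximized over all collusion-proof outcomes in polynomial time. The algorithm solves at most $n+n^2/4$ linear programs, each with $k$ variables in $[0,1]$ and two further constraints. The optimum is attained exactly by a one-round filter with finitely many signals that uses at most two senders.*

Our last result measures how many senders are needed when their interests are unrelated to those of the receiver.

**Theorem 4.** *For each $\ell$, fix any state space, prior and receiver utility such that every state has a unique optimal action and every action is optimal in some state. Let the numbers $u_i(\omega,a)$, $i\in S$, be independent standard Gaussians, known to the designer. Fix $\eta>0$. As $\ell\to\infty$, the probability that some collusion-proof outcome gives the receiver his first best tends to $1$ if $n\ge(4+\eta)\ell\ln\ell$, and tends to $0$ if $n\le(4-\eta)\ell\ln\ell$.*

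## 4 Proof of Theorem 1

Condition (c) implies (b): the filter draws and discloses the label, the sender reports it, and the receiver plays $a_y$ on report $y$. With one sender, collusion-proof equilibria are just Nash equilibria. Hence (b) ⇒ (c) is the one-sender case of (a) ⇒ (c). It remains to show that (a) and (c) are equivalent.

### 4.1 From Equilibria to Schemes

Fix a collusion-proof equilibrium. Let $M$ be the transcript of all messages, $\mu(M)$ the posterior that it induces, and $a(M)$ the receiver's lottery.

The utility vectors that the coalition $S$ can obtain against the receiver's strategy form a convex set. None of them is strictly above the equilibrium vector in every coordinate. By separation, there is $\lambda\in\Delta(S)$ such that no deviation of $S$ increases the expectation of $u_\lambda$.

Consider the following deviation. After pooling its first-round signals, $S$ simulates the later signals and all the equilibrium messages. This produces a transcript $\tilde M$ such that $(\omega,\tilde M)$ has the same law as $(\omega,M)$. The coalition also draws an independent transcript $M'$ with the law of $M$. It sends whichever of the two gives the higher value of $u_\lambda$ under the belief $\mu(\tilde M)$. The expected increase in $u_\lambda$ is
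$$\mathbb E\Big[\big(u_\lambda(\mu(\tilde M),a(M'))-u_\lambda(\mu(\tilde M),a(\tilde M))\big)_+\Big],$$
so this quantity is zero.

Let $\Sigma\subseteq\Delta(\Omega)\times\Delta(A)$ be the support of the law of $(\mu(M),a(M))$. By independence and continuity, $u_\lambda(\mu,a)\ge u_\lambda(\mu,a')$ for all $(\mu,a),(\mu',a')\in\Sigma$. The receiver best responds almost surely, which is a closed condition, so (O) holds on all of $\Sigma$.

The outcome is $\mathbb E[\mu(M)\otimes a(M)]$. It lies in the convex hull of the compact set $\{\mu\otimes a:(\mu,a)\in\Sigma\}$, and is therefore a finite convex combination of its points. This combination is a $\lambda$-scheme, which proves (a) ⇒ (c).

### 4.2 Sharing a Label

From now on fix a $\lambda$-scheme. Let $\mathbb T=\mathbb R^2/\mathbb Z^2$. For $y\in Z$, let $C_y\subset\mathbb T$ be the circle with center $0$ and radius $y/(4m)$. These circles are disjoint.

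To *share* a label $y$ among a nonempty committee $T\subseteq S$, the filter draws $v$ uniformly from $C_y$. It gives the members of $T$ points of $\mathbb T$ that are uniformly distributed subject to summing to $v$. The receiver adds the points that they report. If the sum lies on $C_{y'}$, he *decodes* $y'$. If it lies on none of the circles, we say that there is a *veto*.

**Lemma 1.** *Suppose that a coalition $D$ does not contain $T$, and that the members of $T\setminus D$ report truthfully. Then the shares held by $D$ are independent of $y$, of $v$, and of all variables drawn outside this sharing. Let $\delta$ be the sum of the coalition's reports minus the sum of its shares. If $\delta=0$, the receiver decodes $y$. If $\delta\ne0$, there is almost surely a veto.*

*Proof.* Given $v$, any $|T|-1$ shares are independent and uniform, which proves the first claim. The receiver computes $v+\delta$. Conditional on $y$ and on everything that $D$ has seen, $v$ is uniform on $C_y$. If $\delta\neq0$, no lift of $C_y+\delta$ to the plane is centered at the origin. Hence $C_y+\delta$ meets each $C_{y'}$ in finitely many points. ∎

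Thus a coalition that misses part of the committee has only two options, to comply or to veto, and its shares tell it nothing.

### 4.3 Choosing the Committees

Let
$$c_i(z,y)=u_i(\mu_z,a_y)-u_i(\mu_z,a_z).$$
For a map $\psi:Z\to\Delta(Z)$, define $f(\psi)\in\mathbb R^n$ by
$$f_i(\psi)=\sum_{z,y}q(z)\,\psi(y\mid z)\,c_i(z,y).$$
This is the senders' *gain vector*, relative to the scheme, when label $z$ leads to $a_y$ with probability $\psi(y\mid z)$.

The set $F$ of all vectors $f(\psi)$ is a polytope containing $0$. By (I), $\lambda\cdot f\le0$ for all $f\in F$. Let $h\in F$ be the gain vector when the receiver always plays $a_1$.

Suppose that the receiver mixes $a_1$ with a committee's choice in the proportion $s:1$. The possible gain vectors are then $(sh+f)/(1+s)$ with $f\in F$. The next lemma chooses the committees and the proportions. Part (i) says that a committee cannot use its power to benefit all its members. Part (ii) says that it has enough power to deter every member of the previous committee.

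**Lemma 2.** *There are nonzero vectors $\lambda^0=\lambda,\lambda^1,\dots,\lambda^J\ge0$ with supports $S_0\supsetneq S_1\supsetneq\dots\supsetneq S_J$, numbers $0=s_0\le s_1\le\dots\le s_J$, and points $f^0=0,f^1,\dots,f^J\in F$ such that:*

- *(i) $\lambda^j\cdot(s_jh+f)\le0$ for all $f\in F$ and $0\le j\le J$;*
- *(ii) $s_jh_i+f^j_i\le0$ for all $i\in S_{j-1}$ and $1\le j\le J$;*
- *(iii) $h_i\le0$ for all $i\in S_J$.*

*Proof.* Part (i) holds for $j=0$. Suppose that the sequence has been built up to index $j$. Taking $f=h$ in (i) gives $\lambda^j\cdot h\le0$.

If $h_i\le0$ for all $i\in S_j$, stop. Otherwise consider the linear program
$$\max\{s\in\mathbb R:\ f\in F,\ \ sh_i+f_i\le0\text{ for all }i\in S_j\}.$$
The pair $(s_j,f^j)$ is feasible, trivially if $j=0$ and by (ii) otherwise. The value is finite because $h_i>0$ for some $i\in S_j$. Let $(s_{j+1},f^{j+1})$ be optimal. Then $s_{j+1}\ge s_j$, and (ii) holds for $j+1$.

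By linear programming duality, there is $\kappa\ge0$, supported in $S_j$, such that
$$s-\kappa\cdot(sh+f)\le s_{j+1}\qquad\text{for all }s\in\mathbb R,\ f\in F.$$
Since $s$ is unrestricted, $\kappa\cdot h=1$. Taking $s=s_{j+1}$ gives
$$\kappa\cdot(s_{j+1}h+f)\ge0\qquad\text{for all }f\in F.\tag{2}$$

Set
$$\theta=\min\{\lambda^j_i/\kappa_i:\kappa_i>0\}>0,\qquad \lambda^{j+1}=\lambda^j-\theta\kappa.$$
This vector is nonnegative, and its support is strictly smaller than $S_j$. It is nonzero because $\lambda^{j+1}\cdot h\le-\theta$. Finally, for $f\in F$,
$$\lambda^{j+1}\cdot(s_{j+1}h+f)=\lambda^j\cdot(s_jh+f)+(s_{j+1}-s_j)\,\lambda^j\cdot h-\theta\,\kappa\cdot(s_{j+1}h+f).$$
The first two terms are nonpositive, and by (2) so is the last. This proves (i) for $j+1$.

The supports shrink and remain nonempty, so the process stops with $J+1\le n$. ∎

### 4.4 The Filter and the Equilibrium

Write $f^j=f(\psi^j)$, where $\psi^0$ is the identity. We number the rounds $0,\dots,J$.

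1. **Step 1:** The filter draws the label $z$. For each $j$ it draws $y_j\sim\psi^j(\cdot\mid z)$, so that $y_0=z$.
2. **Step 2:** In round $j$, the filter shares $y_j$ among $S_j$ using fresh randomness. The members of $S_j$ report their shares. Other senders get no signal and are ignored.
3. **Step 3:** The receiver finds the first round $j$ without a veto. If he decodes $y$ in that round, he plays $(s_ja_1+a_y)/(1+s_j)$. If every round is vetoed, he plays $a_1$.

The signals of round $0$ determine $z$, and all later signals are generated from $z$. This is therefore a private filter with at most $n$ rounds.

On the equilibrium path the receiver decodes $z$ in round $0$ and plays $a_z$. The rest of the transcript is independent of $\omega$ given $z$, so his posterior is $\mu_z$, and he best responds by (O). The outcome is that of the scheme.

We now check coalitions. Let
$$g^j=\frac{s_jh+f^j}{1+s_j}\quad(0\le j\le J),\qquad g^{J+1}=h.$$
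Then $g^0=0$, and Lemma 2(ii) and (iii) give
$$g^j_i\le0\qquad\text{for all }i\in S_{j-1}\text{ and }1\le j\le J+1.\tag{3}$$
A coalition disjoint from $S_0$ has no influence. Fix a coalition $D$ that meets $S_0$, and fix a deviation.

**Case 1: $D$ contains none of the committees.** By Lemma 1, everything that $D$ sees is independent of $(\omega,z,y_0,\dots,y_J)$. Let $R$ be the first round in which its shift $\delta$ is zero, with $R=J+1$ if there is none. Then $R$ is also independent of these variables. Almost surely the earlier rounds are vetoed and, if $R\le J$, round $R$ decodes to $y_R$. The gain vector is therefore
$$\sum_j\Pr[R=j]\,g^j.$$

Let $j^*$ be the largest index such that $D$ meets $S_{j^*}$, and take $i\in D\cap S_{j^*}$. The coalition cannot veto any later round, so $R\le j^*+1$. Since the committees are nested, (3) gives $g_i^j\le0$ for every $j\le j^*+1$. Hence sender $i$ does not gain.

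**Case 2: $D$ contains a committee.** Let $j^*$ be the smallest index with $S_{j^*}\subseteq D$. What $D$ sees before round $j^*$ is independent of $(\omega,z,y_0,\dots,y_J)$. Let $R$ be the first round $j<j^*$ with zero shift, with $R=j^*$ if there is none. Again $R$ is independent of these variables.

Conditional on $R=j<j^*$, the gain vector is $g^j$. Since $g^0=0$ and (3) holds, we have $\lambda^{j^*}\cdot g^j\le0$.

Conditional on $R=j^*$, all rounds before $j^*$ are almost surely vetoed. The numbers $s_j$ are nondecreasing, so whatever happens next, the receiver's lottery can be written as
$$\frac{s_{j^*}a_1+\sum_y b(y)a_y}{1+s_{j^*}}$$
for a random $b\in\Delta(Z)$. All signals depend on the state only through $z$, so $b$ is independent of $\omega$ given $z$ and $R$. The conditional gain vector is thus $(s_{j^*}h+f)/(1+s_{j^*})$ for some $f\in F$. By Lemma 2(i), its inner product with $\lambda^{j^*}$ is nonpositive.

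The overall gain vector $g$ therefore satisfies $\lambda^{j^*}\cdot g\le0$. Some member of $S_{j^*}\subseteq D$ does not gain. This completes the proof of Theorem 1. ∎

**Remark.** As in [3], we require the receiver to best respond only on the equilibrium path. His off-path play can also be made optimal against some belief. Let each member of $S_0$ send an additional uniform number modulo $1$, and let the sum of these numbers carry out the mixture in Step 3. The receiver then always plays some $a_y$, which is a best response to $\mu_y$. A coalition that does not contain $S_0$ can neither predict nor bias the sum. For a coalition that contains $S_0$, the argument above uses only (I).

## 5 Proofs of Theorem 2 and Proposition 1

### 5.1 One Round for Two Senders

If $\lambda$ has one positive coordinate, then $J=0$ in Lemma 2 and we are done. Suppose that its support is $\{1,2\}$. All other senders get no signal and are ignored.

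Extend $c_i$ bilinearly to $\Delta(Z)\times\Delta(Z)$. By (I),
$$\lambda_1c_1(\rho,b)+\lambda_2c_2(\rho,b)\le0\qquad\text{for all }\rho,b\in\Delta(Z).\tag{4}$$

The filter draws $z$ and shares it among $\{1,2\}$. If the receiver decodes $y$, he plays $a_y$. It remains to specify what he does after a veto. Whatever mixture of the lotteries $a_y$ he uses, a coalition containing both senders has a gain vector in $F$, so they cannot both gain. We only need to deter each of them separately.

**Case 1: $c_1(q,b)=0$ for some $b\in\Delta(Z)$.** Then $c_2(q,b)\le0$ by (4). After a veto the receiver plays $\sum_y b(y)a_y$. By Lemma 1, sender $i$ can only choose between complying and vetoing, independently of $(\omega,z)$. Her gain from a veto is $c_i(q,b)\le0$.

**Case 2: $c_1(q,\cdot)$ never vanishes on $\Delta(Z)$.** It then has constant sign. If it is positive, $c_2(q,\cdot)$ is negative by (4). After renaming the senders, we may assume that $c_1(q,y)<0$ for every label $y$.

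We give sender 1 just enough information to make her indifferent to a veto. Let $H(\rho)=\max_y c_1(\rho,y)$, and let $e_x$ be the point mass on $x\in Z$. The function $H$ is continuous, $H(q)<0$, and $H(e_x)\ge c_1(x,x)=0$. So for each $x$ there is $t_x\in(0,1]$ such that
$$\rho_x=(1-t_x)q+t_xe_x\quad\text{satisfies}\quad H(\rho_x)=0.$$
Choose a label $y_x$ with $c_1(\rho_x,y_x)=0$.

Let $w\in\Delta(Z)$ be proportional to $q(x)/t_x$. Then $\sum_xw_x(\rho_x-q)$ is a multiple of $\sum_xq(x)(e_x-q)=0$, so $\sum_xw_x\rho_x=q$.

In addition to her share, the filter gives sender 1 a hint $x$, drawn from $z$ with probability $w_x\rho_x(z)/q(z)$. Her posterior over labels is then $\rho_x$. She reports her share together with the fallback label $y_x$. After a veto, the receiver plays the lottery of the reported fallback label.

If sender 1 vetoes on hint $x$, her conditional gain is at most $H(\rho_x)=0$. Sender 2 has no information about $(\omega,z,x)$. By (4), her gain from a veto is
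$$\sum_xw_x\,c_2(\rho_x,y_x)\le-\frac{\lambda_1}{\lambda_2}\sum_xw_x\,c_1(\rho_x,y_x)=0.$$

In both cases the equilibrium transcript reveals $z$ and is independent of $\omega$ given $z$. The receiver therefore best responds by (O), and the outcome is that of the scheme. ∎

### 5.2 Finite Signals

Take an odd prime $P>m$. Replace $\mathbb T$ by $\mathbb F_P^2$, and the circles by the disjoint sets
$$C_y=\{(t,yt^2):t\in\mathbb F_P\setminus\{0\}\}.$$
Play on the equilibrium path is unchanged, and so is the independence statement of Lemma 1.

A shift $\delta=(\delta_1,\delta_2)$ moves the point $(t,yt^2)$ into $C_{y'}$ only if
$$y'(t+\delta_1)^2=yt^2+\delta_2.$$
This equation is a polynomial identity in $t$ only when $y'=y$ and $\delta=0$. A nonzero shift therefore escapes a veto with probability at most $2m/(P-1)$.

Fix a coalition, and compare the game with the idealized one in which every nonzero shift causes a veto in each round whose committee the coalition does not contain. The preceding proofs apply verbatim to the idealized game. The two games can be coupled so that they differ with probability at most $2nm/(P-1)$, which is at most $\varepsilon$ for large $P$. This proves Proposition 1. ∎

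## 6 Proof of Theorem 3

Describe an outcome by the vector $x\in[0,1]^\Omega$ of probabilities of action $1$. Let $t$ be a sender, the receiver or a weight vector, and put
$$d_t(\omega)=u_t(\omega,1)-u_t(\omega,0),\qquad B_t=\sum_\omega p(\omega)d_t(\omega),\qquad U_t(x)=\sum_\omega p(\omega)d_t(\omega)x_\omega.$$
Suppose that action $1$ is recommended with probability $x_\omega$ in state $\omega$. Then $t$ weakly prefers to follow both recommendations exactly when
$$U_t(x)\ge\max(0,B_t).\tag{5}$$

### 6.1 The Algorithm

Let $\Lambda$ consist of the $n$ unit vectors and, for each pair of senders with $B_i>0>B_j$, the unique weight vector on $\{i,j\}$ with $B_\lambda=0$. Then $|\Lambda|\le n+n^2/4$.

1. **Step 1:** For each $\lambda\in\Lambda$, maximize the objective over $x\in[0,1]^\Omega$ subject to (5) for $t=r$ and $t=\lambda$. Discard infeasible programs.
2. **Step 2:** Add the constant outcome $0$ if $B_r\le0$, and the constant outcome $1$ if $B_r\ge0$.
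3. **Step 3:** Output the best of these candidates.

### 6.2 Proof of Correctness

**No collusion-proof outcome is better.** By Theorem 1, such an outcome $x$ comes from a $\lambda$-scheme. Identify each $a_z$ with its probability of action $1$, and let $\underline a$ and $\bar a$ be the smallest and largest of these numbers. If $\underline a>0$, then (O) gives $B_r\ge0$. If $\bar a<1$, it gives $B_r\le0$. In particular, if $\underline a=\bar a$, then $x$ is a mixture of candidates from Step 2.

Otherwise, let $x'$ be the outcome that plays action $1$ with probability $(a_z-\underline a)/(\bar a-\underline a)$ on label $z$. By (O) and (I), both $r$ and $\lambda$ weakly prefer action $1$ when $a_z>\underline a$, and weakly prefer action $0$ when $a_z<\bar a$. Hence $x'$ satisfies (5) for both. Moreover,
$$x=\underline a\cdot\mathbf 1+(\bar a-\underline a)\,x'+(1-\bar a)\cdot\mathbf 0,$$
and each constant outcome with positive weight is a candidate from Step 2.

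The function $\nu\mapsto U_\nu(x')-\max(0,B_\nu)$ is linear on each of the polytopes $\{\nu\in\Delta(S):B_\nu\ge0\}$ and $\{\nu\in\Delta(S):B_\nu\le0\}$. It is nonnegative at $\lambda$, and therefore at some vertex of one of them. All these vertices belong to $\Lambda$. So $x'$ is feasible in Step 1, and $x$ is no better than the output.

**Every candidate has a finite one-round implementation.** The constant candidates need no communication. If a candidate $x$ satisfies (5) for a single sender, the filter gives her the recommended action, she reports it, and the receiver follows it.

In the remaining case, $x$ satisfies (5) for a weight vector on a pair with $B_i>0>B_j$, but for neither sender alone. Write $U_i$ and $U_j$ for $U_i(x)$ and $U_j(x)$. Then $U_i<B_i$ and $U_j<0$. Dividing $\lambda_iU_i+\lambda_jU_j\ge0$ by $\lambda_iB_i=-\lambda_jB_j>0$ gives
$$0<U_j/B_j\le U_i/B_i<1.$$
Taking $x$ to be a basic solution, we can write $U_i/B_i=K/N$ with integers of polynomial length. Then
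$$KB_t\le NU_t\qquad\text{for }t\in\{i,j\}.$$

The filter draws the recommended action. If it is $1$, the filter draws $v$ uniformly from $I=\{0,\dots,K-1\}$, and otherwise uniformly from $\mathbb Z_N\setminus I$. It gives senders $i$ and $j$ uniform residues that sum to $v$. The receiver plays $1$ exactly when their reports sum to an element of $I$. He best responds by (5).

One share is independent of $(\omega,v)$, so a deviation by just one of the two senders amounts to an independent shift of $v$. A shift that moves $e$ residues out of $I$ also moves $e$ residues into $I$. Its gain to sender $t\in\{i,j\}$ is
$$-\frac eK\,U_t+\frac e{N-K}\,(B_t-U_t)=\frac{e\,(KB_t-NU_t)}{K(N-K)}\le0.$$
Together, the two senders learn nothing about the state beyond the recommendation. By (5) they cannot increase $u_\lambda$, so they cannot both gain. All other senders are ignored. ∎

## 7 Proof of Theorem 4

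We use two standard facts. For a closed convex cone $K\ne\{0\}$, let $K^1$ be its intersection with the unit sphere and let $K^\circ$ be its polar. For a standard Gaussian vector $\xi$, put
$$w(K)=\mathbb E\max_{y\in K^1}\langle\xi,y\rangle,\qquad \sigma(K)=\mathbb E\operatorname{dist}(\xi,K^\circ)^2.$$

First, $w(K)\geq 0$ and $w(K)^2\le\sigma(K)\le w(K)^2+1$ [2].

Second, let $G$ be a matrix of independent standard Gaussians. Gordon's comparison theorem [10] gives
$$\mathbb E\min_{x\in K^1}\max_{y\in L^1}\langle y,Gx\rangle\ge w(L)-w(K).$$
The min-max is a $1$-Lipschitz function of $G$. By Gaussian concentration, if $w(L)>w(K)$, then
$$\Pr\Big[\min_{x\in K^1}\max_{y\in L^1}\langle y,Gx\rangle\le0\Big]\le e^{-(w(L)-w(K))^2/2}.\tag{6}$$

For each sender $i$ and each pair of actions $(a,b)$, consider the sum $\sum_{\omega:a^*(\omega)=a}p(\omega)u_i(\omega,b)$. Divide it by its standard deviation, which is positive and depends only on $a$. The resulting numbers form an $\ell^2\times n$ matrix $G$ of independent standard Gaussians. By Corollary 2(a), the first best is attainable exactly when $G\lambda\in C$ for some $\lambda\in\Delta(S)$, where
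$$C=\{X\in\mathbb R^{\ell\times\ell}:X_{aa}\ge X_{ab}\text{ for all }a,b\}.$$

We have $\sigma(\mathbb R^n_+)=n/2$. The cone $C$ is a product over its $\ell$ rows, so $\sigma(C^\circ)=\ell\,\mathbb E[Q]$, where
$$Q=\min_{\tau\in\mathbb R}\Big[(\tau-\xi_1)_+^2+\sum_{b=2}^{\ell}(\xi_b-\tau)_+^2\Big].$$
Taking $\tau=\max_b\xi_b$ gives $\mathbb E[Q]\le(2+o(1))\ln\ell$.

For the lower bound, fix $\gamma\in(0,\frac12)$ and let $\tau_0=(1-\gamma)\sqrt{2\ln\ell}$.

- For $\tau\ge\tau_0$, the first term is at least $(\tau_0-\xi_1)_+^2$. This exceeds $2(1-2\gamma)^2\ln\ell$ with probability tending to $1$.
- For $\tau<\tau_0$, the sum is at least the number of indices $b\geq2$ with $\xi_b\ge\tau_0+1$. This number is binomial with mean $\ell^{1-(1-\gamma)^2-o(1)}$, so it exceeds $2\ln\ell$ with probability tending to $1$.

Since $\gamma$ is arbitrary, $\sigma(C^\circ)=(2+o(1))\,\ell\ln\ell$.

If $n\le(4-\eta)\ell\ln\ell$, then $w(C^\circ)-w(\mathbb R_+^n)\to\infty$. By (6), with probability tending to $1$, every $\lambda\in\Delta(S)$ has some $Y\in C^\circ$ with $\langle Y,G\lambda\rangle>0$. Then $G\lambda\notin C$ for every $\lambda$.

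If $n\ge(4+\eta)\ell\ln\ell$, then $w(\mathbb R_+^n)-w(C^\circ)\to\infty$. Apply (6) to $-G^{\mathsf T}$. With probability tending to $1$, every nonzero $Y\in C^\circ$ has some $\lambda\in\Delta(S)$ with $\langle Y,G\lambda\rangle<0$. If the compact convex set $G\Delta(S)$ were disjoint from $C$, strict separation would give $Y\in C^\circ$ with $\langle Y,G\lambda\rangle>0$ for all $\lambda\in\Delta(S)$. This is a contradiction, so the two sets meet. ∎

## 8 Conclusion

With real-valued signals and up to $n$ rounds, designing private information for $n$ colluding senders is the same problem as choosing a weighted average of their utilities and designing information for that one sender. The result concerns the existence of an equilibrium, and it assumes that the designer knows the utilities.

Two questions remain open. First, we do not know whether one round always suffices with three or more senders and three or more actions. Our construction needs a smaller committee to decide on a veto before it receives its own information. Second, we have not characterized the outcomes of two senders under Nash equilibrium alone. That set can be strictly larger, since two senders who always want the same action can be deterred separately by a threat that they would escape together.
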